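# Checking Local Equilibria of Quadratic Program Networks Requires Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of equilibrium is determined for acyclic Quadratic Program Networks (QPNs), in which each node need only be locally optimal. When the depth is part of the input, deciding exactly whether a given point is an equilibrium is complete for alternating exponential time with polynomially many alternations. Hardness holds for chains in which each of $n$ nodes chooses one nonnegative number, every cost is strongly convex, and the equilibrium is unique and known to be one of two points. For these chains, any system of certificates for either answer needs $2^{\Omega(n)}$ checking time in the worst case. This bound uses no unproved complexity assumption. It depends on both curvature and depth: the problem is PSPACE-complete for linear costs, and $\Pi^p_{h-1}$-complete at any fixed depth $h\ge 2$.

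**Keywords:** Multilevel · Equilibrium · Local Optimality · Computational Complexity

## 1 Introduction

The purpose of this article is to settle whether local optimality makes deep networks of decision problems tractable. In the Mathematical Program Networks of Laine [13], a node chooses its own variables and those of its descendants, subject to the optimality of its children. Optimality is local at every node, which suggests that an equilibrium can be recognized from a small amount of nearby information. The algorithm in [13] is built on this idea. It can meet a very large number of polyhedral pieces, but that work regards the difficulty as not fundamental, since solution graphs are often simple near an equilibrium.

For a single convex quadratic program, optimality has a short certificate in the Karush–Kuhn–Tucker (KKT) multipliers. Checking local optimality is coNP-hard for nonconvex quadratic programs [15] and for linear bilevel programs [23]. Finding a local optimum is also hard in both settings [1, 16]. For globally optimal nodes, Jeroslow [10] proved that $h$-level linear programming is $\Sigma^p_{h-1}$-hard. Sugishita and Carvalho recently gave the matching upper bound [21] and classified the existence of feasible and optimal solutions [22]. Meanwhile, methods for networks continue to be developed by nesting or approximating KKT conditions [12, 18].

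These hardness results imply lower bounds only under unproved assumptions, and they do not treat local optimality nested to arbitrary depth. They leave open that equilibria of deep networks have compact optimality conditions, or can at least be checked in polynomial space.

It is shown here that compact optimality conditions do not exist in general, and the exact complexity is identified. Each entry below is a completeness result for acyclic networks with rational data. The class $\mathrm{AEXP}_{\mathrm{pol}}$, defined in Section 2, contains both NEXP and coNEXP.

| Depth | Costs | Is $\mathbf x$ an equilibrium? | Does one exist? |
|---|---|---|---|
| fixed $h\ge2$ | linear or convex quadratic | $\Pi^p_{h-1}$ | $\Sigma^p_h$ |
| unbounded | linear | PSPACE | PSPACE |
| unbounded | convex quadratic | $\mathrm{AEXP}_{\mathrm{pol}}$ | $\mathrm{AEXP}_{\mathrm{pol}}$ |

The last row is the main result. It holds for chains of one-variable, strongly convex programs whose only constraints are $x_i\ge0$. For $n$ nodes, the same construction gives a $2^{\Omega(n)}$ lower bound on nondeterministic circuits that check an equilibrium. It also gives a $2^{\Omega(n)}$ lower bound on the size of any exact single-level reformulation by constraints of degree two. All of these statements concern exact equilibria in the worst case.

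The proof follows the plan of Fischer and Rabin [8] and Berman [5] for the theory of real addition: the range of the available integers is squared repeatedly, using one copy of the previous stage each time. Their tool for reusing that copy is a quantifier over all real numbers. A locally optimal node has no such quantifier, and the second row of the table reflects this. The new step is to place a finite set on rays through the origin. A single first-order condition at the origin then tests every element of the set at once. Homogenization is familiar from [15]. Here it is made repeatable, which lets $n$ nodes generate $2^{2^{\Omega(n)}}$ rays.

Sections 2 and 3 give notation and definitions. The constructions are developed in Section 4, and the theorems are proved in Section 5. Section 6 contains two examples, and Section 7 concludes.

## 2 Basic Notation

Write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. The first unit vector is $\mathbf e_1$.

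For $B\ge1$, consider all affine forms on $\mathbb R^n$ whose coefficients, including the constant, are integers of magnitude at most $B$. A *$B$-cell* is a maximal set on which each of these forms has constant sign. Cells are convex and polyhedral. A set is *$B$-simple* if it is a union of $B$-cells.

$\mathrm{AEXP}_{\mathrm{pol}}$ is the class of problems decided by alternating Turing machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. It is closed under complement, and it lies between NEXP and EXPSPACE. Completeness refers to polynomial-time many-one reductions.

A *nondeterministic circuit* is a Boolean circuit of fan-in two with additional guess inputs. It accepts an input if some guess makes it output 1.

## 3 Formulation

The following two definitions are those of [13].

**Definition 3.1 (QPN).** A QPN on $\mathbb R^n$ is an acyclic directed graph with edge set $E$, in which node $i$ has a quadratic cost $f^i$, a polyhedron $C^i$ given by weak or strict inequalities, and a set $J^i\subset[n]$ of variables that it *owns*. Let $V^i$ be the coordinate subspace of the variables owned by $i$ and its descendants. The cost $f^i$ is required to be convex along $V^i$.

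**Definition 3.2 (Equilibrium).** Starting from the childless nodes, put

$$U^i:=C^i\cap\bigcap_{(i,j)\in E}S^j,\qquad S^i:=\{\mathbf x\in U^i:\ \mathbf x\text{ locally minimizes }f^i\text{ on }U^i\cap(\mathbf x+V^i)\}.$$

The set $S^i$ is the *solution graph* of node $i$, and $U^i\cap(\mathbf x+V^i)$ is its *slice* at $\mathbf x$. The equilibria are the points of $S^*:=\bigcap_iS^i$.

The *height* of a node is the number of nodes on a longest path starting there. The *depth* $h$ is the largest height. All data are rational, and $L$ denotes the input length. The problem VERIFY asks whether a given rational point lies in $S^*$. The problem EXIST asks whether $S^*\ne\emptyset$.

**Definition 3.3 (Scalar chain).** A scalar chain is a QPN with edges $1\to2\to\dots\to n$ and

$$J^i=\{i\},\qquad C^i=\{\mathbf x:x_i\ge0\},\qquad f^i(\mathbf x)=\mathbf x^\top\mathbf Q^i\mathbf x+\langle\mathbf q^i,\mathbf x\rangle,$$

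where every $\mathbf Q^i$ is positive definite and all coefficients are integers.

In any chain, $S^*$ is the solution graph of the top node.

## 4 Development

The size of the polyhedra in a solution graph is bounded first. The rest of the section builds up a way of doing arithmetic with scalar chains.

### 4.1 Polyhedral Structure

**Lemma 4.1.** *A nonempty $B$-simple subset of $\mathbb R^n$ contains a point $\mathbf p/q$, where $q\ge1$ and the entries of $\mathbf p$ are integers of magnitude at most $((n+1)B)^{n+1}$.*

*Proof.* This is the standard argument of [17, Ch. 10]. Take a cell in the set. Replace each strict inequality $\ell>0$ by $\ell\ge\delta$, and maximize $\delta$ subject to $\delta\le1$. The optimum is positive and is attained on a minimal face. Cramer's rule gives the bound. ∎

Scale the costs and inequalities of a QPN so that the constraints and gradients have integer coefficients of magnitude at most $B_0$, with $\log B_0$ polynomial in $L$. Put $B_g:=(nB_{g-1})^n$, so that $\log B_h\le(2n)^{O(h)}\mathrm{poly}(L)$. For $\mathbf x\in U^i$, let

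$$T^i(\mathbf x):=\{\mathbf d\in V^i:\ \mathbf x+\epsilon\mathbf d\in U^i\text{ for all sufficiently small }\epsilon>0\}.$$

The next lemma is a quantitative form of the polyhedral structure theorem in [13]. A bound of this kind for globally optimal linear programs appears in [21].

**Lemma 4.2.** *If node $i$ has height $g$, then $U^i$ is $B_{g-1}$-simple and $S^i$ is $B_g$-simple. A point $\mathbf x\in U^i$ lies in $S^i$ iff*

$$\langle\nabla f^i(\mathbf x),\mathbf d\rangle\ge0\quad\text{for all }\mathbf d\in T^i(\mathbf x).\tag{1}$$

*Proof.* Let $B=B_{g-1}$. By induction on the height, $U^i$ is $B$-simple.

For small $\epsilon$, the sign of a form at $\mathbf x+\epsilon\mathbf d$ is its sign at $\mathbf x$ if that is nonzero. Otherwise it is the sign of its linear part at $\mathbf d$. Hence the slice agrees near $\mathbf x$ with $\mathbf x+T^i(\mathbf x)$, and convexity gives (1). Moreover, $T^i(\mathbf x)$ depends only on the $B$-cell of $\mathbf x$, and it is a union of cells of the arrangement of the linear parts.

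That arrangement includes the coordinate hyperplanes, so the closures of its cells are pointed cones. By Cramer's rule, they are generated by integer vectors $\mathbf r$ with entries of magnitude at most $(nB)^{n-1}$. On each $B$-cell, (1) is therefore a fixed finite system of inequalities $\langle\nabla f^i(\mathbf x),\mathbf r\rangle\ge0$. Their coefficients have magnitude at most $nB_0(nB)^{n-1}\le B_g$. ∎

### 4.2 Blocks

Throughout the rest of this section, only points with nonnegative coordinates are considered. This is consistent with Definition 3.2, because every variable that a node can move will be constrained to be nonnegative.

A *block* is a chain in which node $i$ owns one variable $x_i$, has the single constraint $x_i\ge0$, and has a cost

$$f^i(\mathbf x)=\sum_{j\in K^i}\big(x_j-\ell^i_j(\mathbf x)\big)^2+\sum_{j\notin K^i}x_j^2.\tag{2}$$

The *scope* $K^i$ consists of $x_i$ and some of the variables owned by descendants of $i$. The *targets* $\ell^i_j$ are homogeneous integer linear forms in the variables outside $K^i$. The second sum runs over all remaining variables of the network in which the block is eventually used. The cost (2) is the squared norm of an invertible triangular map, so it is positive definite.

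The *inputs* of a block $\mathcal B$ are the variables that occur in its targets but are not owned by it. Its equilibria are called *solutions* and form the set $\mathrm{Sol}(\mathcal B)$. Its number of nodes is $|\mathcal B|$.

**Lemma 4.3.** *Membership in $\mathrm{Sol}(\mathcal B)$ depends only on the inputs and the owned variables. For fixed inputs there are finitely many solutions. The set $\mathrm{Sol}(\mathcal B)$ is invariant under positive scaling, and when all inputs vanish the only solution is zero.*

*Proof.* Any other variable adds only a constant to each cost.

By Lemma 4.2, the slice of the top node is a finite union of convex sets. A local minimizer lying in one of them is the unique minimizer of the strictly convex cost on that set. This gives finiteness.

Scaling invariance follows by induction up the chain. So does $\mathbf 0\in\mathrm{Sol}(\mathcal B)$, since $\mathbf 0$ minimizes every cost. Finally, a finite set that is invariant under positive scaling contains no nonzero point. ∎

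Two operations on blocks are used.

- To *cap* $\mathcal B$ with a variable $v$ that it does not own, add a top node owning $v$. Its scope is $v$ together with all variables owned by $\mathcal B$. Targets that are not specified are zero.
- To *stack* $\mathcal B'$ on $\mathcal B$, add an edge from the bottom node of $\mathcal B'$ to the top node of $\mathcal B$, leaving all costs unchanged. The blocks must own disjoint variables, and no variable owned by $\mathcal B'$ may be an input of $\mathcal B$.

**Lemma 4.4.** *The solutions of a stack are $\mathrm{Sol}(\mathcal B)\cap\mathrm{Sol}(\mathcal B')$.*

*Proof.* Let $U^i$ and $S^i$ refer to a node $i$ in $\mathcal B'$ alone. Working upward, suppose that its feasible set in the stack is $U^i\cap\mathrm{Sol}(\mathcal B)$.

Node $i$ can now also move the variables owned by $\mathcal B$, but it cannot move the inputs of $\mathcal B$. By Lemma 4.3, the variables owned by $\mathcal B$ take finitely many values on its slice, so they are locally constant. Moving variables of $\mathcal B'$ does not affect membership in $\mathrm{Sol}(\mathcal B)$. The slice thus agrees locally with the slice in $\mathcal B'$ alone, and the new solution graph is $S^i\cap\mathrm{Sol}(\mathcal B)$. ∎

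**Lemma 4.5.** *Let $v_1,\dots,v_r$ be inputs of $\mathcal B$, and fix the values of its other inputs. Suppose that $\mathcal B$ has finitely many solutions in total as $v_1,\dots,v_r$ vary. Then capping with $v_1,\dots,v_r$ in turn leaves these solutions unchanged.*

*Proof.* Each new node has a finite slice, and every point of a finite set is a local minimizer. ∎

This operation is called *guessing* $v_1,\dots,v_r$.

A *ramp* is a block with one node, owning a variable $y$ with target $\ell$. Its unique solution is $y=\ell_+$. The next lemma shows that other constraints can be expressed through costs alone.

**Lemma 4.6.**

(a) *There is a three-node block with one input $\tau$ that has only the zero solution for $\tau=0$, and no solution for $\tau>0$.*

(b) *Let $\theta$ be built with $\wedge$ and $\vee$ from homogeneous integer inequalities $\ell\le0$. There is a block, with a number of nodes linear in the number of inequalities, that has exactly one solution when $\theta$ holds and none otherwise.*

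*Proof.* (a) Take a ramp $y$ with target $z-2\tau$. Cap it with $z$, using the targets $(u,\tau)$ for $(z,y)$. Cap the result with $u$, using the targets $(2\tau,2\tau,-2\tau)$ for $(u,z,y)$. By Lemma 4.3, only $\tau=1$ needs to be examined.

Up to a constant, the middle node minimizes $(z-u)^2+((z-2)_+-1)^2$. At $z=2$ the left and right derivatives are $4-2u$ and $2-2u$, so this point is never a local minimizer. The slice of the top node therefore consists of the two branches

$$(u,u,0)\ \text{ for }0\le u<2,\qquad \Big(u,\tfrac{u+3}2,\tfrac{u-1}2\Big)\ \text{ for }u>1.$$

The derivative of its cost is $4(u-2)<0$ on the first branch and $3(u-1)>0$ on the second. No point is a local minimizer.

(b) Assign to each subformula a variable that vanishes exactly when the subformula holds. Use $\ell_+$ for an inequality, $u+v$ for a conjunction, and $\min(u,v)=(u-(u-v)_+)_+$ for a disjunction. These values are computed by stacked ramps. Stack the block of part (a) on top, with the last value as its input. ∎

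The blocks in (a) and (b) are called a *filter* and a *test*. Equations in a test are written as pairs of inequalities.

### 4.3 Generators

A *generator* is a block with a single input $t$ and a list $\mathbf y=(y_1,\dots,y_p)$ of owned variables, called *outputs*. It *generates* the finite set of values taken by $\mathbf y$ at solutions with $t=1$. The set may be empty, and $p=0$ is allowed.

The following lemma is where the quadratic costs are essential.

**Lemma 4.7.** *Let $\mathcal G$ generate $A\subset\mathbb R^p$. Let $\ell_0,\dots,\ell_p$ be integer linear forms in variables other than $t$ and those owned by $\mathcal G$. There is a block with $|\mathcal G|+4$ nodes whose solutions are the points where all its owned variables vanish and*

$$\ell_0+\sum_{j=1}^p\ell_ja_j\le0\quad\text{for every }\mathbf a\in A.\tag{3}$$

*Proof.* Cap $\mathcal G$ with $t$, using the target $\ell_0$ for $t$ and $\ell_j$ for $y_j$. By Lemma 4.3, the slice of the new node consists of the origin and the rays $\{\lambda\mathbf r:\lambda>0\}$, where $\mathbf r$ is a solution of $\mathcal G$ with $t=1$. If $\mathbf r$ has output $\mathbf a$, the cost on its ray exceeds the cost at the origin by

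$$\lambda^2\|\mathbf r\|^2-2\lambda\Big(\ell_0+\sum_j\ell_ja_j\Big).$$

Thus the origin is a local minimizer iff (3) holds. All other points of the slice have $t>0$. Stacking a filter with input $t$ removes them. ∎

For a positive integer $M$, define

$$A_M:=\{(j,j^2):j=0,\dots,M\},\qquad \mu_M(\alpha,\beta,\gamma):=\max_{j\in\{0,\dots,M\}}(\alpha+\beta j+\gamma j^2).$$

One copy of a generator suffices to evaluate $\mu_M$ at several points.

**Lemma 4.8.** *Let $\mathcal G$ generate $A_M$. For $i\in[8]$, let $\alpha_i,\beta_i,\gamma_i$ be integer linear forms in variables not occurring in $\mathcal G$, where $\alpha_i$ has nonnegative coefficients. There is a block with $|\mathcal G|+O(1)$ nodes, owning new variables $s_1,\dots,s_8$, that has exactly one solution for every input. At this solution, $s_i=\mu_M(\alpha_i,\beta_i,\gamma_i)$ for all $i$.*

*Proof.* Introduce variables $\mathbf w^1,\dots,\mathbf w^8\in\mathbb R^3$. Stack on $\mathcal G$ a test for

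$$\bigvee_{i\in[8]}\Big(\mathbf w^i=(t,y_1,y_2)\ \wedge\ \bigwedge_{i'\ne i}\mathbf w^{i'}=\mathbf 0\Big),$$

and guess the $\mathbf w^i$. The result generates the vectors that have $(1,j,j^2)$ in one of the eight positions and zero in the others.

Apply Lemma 4.7 to it, with $\ell_0=0$ and the forms $(\alpha_i-s_i,\beta_i,\gamma_i)$ for $\mathbf w^i$. Abbreviate $m_i=\mu_M(\alpha_i,\beta_i,\gamma_i)$, and note that $m_i\ge\alpha_i\ge0$. The solutions are now the points where the owned variables vanish and $s_i\ge m_i$ for all $i$.

Cap with $s_1,\dots,s_8$ in turn. By induction, a nonempty slice of the node owning $s_i$ is the half-line $s_i\ge m_i$. On it, the earlier variables $s_j$ equal $m_j$ and all lower variables vanish. The cost is $s_i^2$ plus a constant, so the only local minimizer is $s_i=m_i$. ∎

Define $M_0:=2$ and $M_{k+1}:=M_k^2+M_k$. Then $M_k\ge2^{2^k}$.

**Lemma 4.9.** *A generator $\mathcal G_k$ for $A_{M_k}$ with $O(k+1)$ nodes can be constructed in time polynomial in $k$.*

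*Proof.* For $k=0$, test that $(y_1,y_2)$ is one of $(0,0)$, $(t,t)$, $(2t,4t)$, and guess $y_1,y_2$.

Now let $M=M_k$. For real $a\ge0$, with $j$ ranging over $\{0,\dots,M\}$,

$$\mu_M(0,2a,-1)=a^2-\min_j(a-j)^2,\qquad \mu_M(a,2a-1,-1)=a^2-\min_j(a-j)(a-j-1).\tag{4}$$

There are three cases.

- If $a\in\{0,\dots,M\}$, both minima are zero.
- If $a<M$ is not an integer, the first minimum is positive and the second is negative.
- If $a>M$, the first is $(a-M)^2$ and the second is smaller.

Hence the two values in (4) agree iff $a\in\{0,\dots,M\}$, and they then equal $a^2$.

Take new variables $t$, $y_1$, $y_2$ and $a_r,b_r$ for $r\in[3]$. Apply Lemma 4.8 to a renamed copy of $\mathcal G_k$ to obtain

$$\begin{aligned}s_r&=\mu_M(0,2a_r,-t),& s_{r+3}&=\mu_M(a_r,2a_r-t,-t)\quad(r\in[3]),\\ s_7&=\mu_M(0,a_1,0),& s_8&=\mu_M(0,b_1+b_2-b_3,b_1).\end{aligned}$$

Stack a test for the conditions

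$$s_r=s_{r+3}=b_r\ \ (r\in[3]),\qquad a_3=\pm(a_1-a_2),\qquad y_1=s_7+a_2,\qquad y_2=s_8+b_2.$$

Let $t=1$. By (4), the solutions correspond one-to-one to the pairs $a_1,a_2\in\{0,\dots,M\}$, with $a_3=|a_1-a_2|$ and $b_r=a_r^2$. In particular $b_1+b_2-b_3=2a_1a_2$. The maxima defining $s_7$ and $s_8$ are attained at $j=M$, so

$$y_1=Ma_1+a_2,\qquad y_2=M^2a_1^2+2Ma_1a_2+a_2^2=y_1^2.$$

The values of $y_1$ are exactly $0,\dots,M^2+M$. There are finitely many solutions, so the variables $a_r,b_r,y_1,y_2$ can be guessed. This gives $\mathcal G_{k+1}$, with $|\mathcal G_k|+O(1)$ nodes. ∎

### 4.4 Arithmetic

A *bounded sentence* has the form

$$\Phi=(Q_1z_1\le M_{k_1})\cdots(Q_mz_m\le M_{k_m})\ \varphi,$$

where each $Q_i$ is $\exists$ or $\forall$, the $z_i$ are nonnegative integers, and the $k_i$ are written in unary. The formula $\varphi$, of length $|\varphi|$, is a Boolean combination of atoms

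$$z_i=c,\qquad z_i\le z_j,\qquad z_i=z_j+z_l,\qquad z_i=z_j^2,$$

with the constants $c$ written in binary.

Comparisons between arbitrary terms in $+$ and $\times$ can be put in this form in polynomial time. Introduce an innermost existential variable for each intermediate value, and express products by $2uv+u^2+v^2=(u+v)^2$. If the operands are at most $M_k$, the intermediate values of one operation are at most $M_{k+2}$. A term with $s$ operations therefore needs only the range $M_{k+2s}$.

**Lemma 4.10.** *Let $\Phi$ be a bounded sentence and $k=\max_ik_i$. Two scalar chains can be constructed in polynomial time, each with $n=O(m^2(k+1)+|\varphi|)$ nodes and coefficients of magnitude $O(n)$, such that:*

(a) *the first has $S^*=\{\mathbf e_1\}$ if $\Phi$ is true, and $S^*=\{\mathbf 0\}$ otherwise;*

(b) *the second has $S^*=\emptyset$ if $\Phi$ is true, and $S^*=\{\mathbf 0\}$ otherwise.*

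*Proof.* Say that a generator *represents* a set $R\subset\prod_{j\le i}\{0,\dots,M_{k_j}\}$ if it generates

$$\{(a_1,a_1^2,\dots,a_i,a_i^2):\mathbf a\in R\}.$$

*The formula $\varphi$.* Stack copies of $\mathcal G_{k_1},\dots,\mathcal G_{k_m}$ with a common input $t$ and outputs $(z_j,\zeta_j)$. For each constant $c$, compute $ct$ by a stack of ramps following its binary digits. Every atom is now a homogeneous linear equation or inequality, with $\zeta_j$ in place of $z_j^2$.

Push negations down to the atoms. All quantities are integers at $t=1$, so a strict inequality $\ell<0$ can be replaced by $\ell+t\le0$. Stacking a test for the resulting formula represents the set defined by $\varphi$.

*Existential quantifiers.* Remove the last two variables from the list of outputs.

*Complements.* Let $\mathcal G$ represent $R$, and rename its input to $t'$. Stack fresh copies of $\mathcal G_{k_1},\dots,\mathcal G_{k_i}$ with input $t$ and outputs $(z_j,\zeta_j)$. On top, stack the block obtained from $\mathcal G$ by Lemma 4.7, using $\ell_0=t-\sum_j\zeta_j$ and the forms $(2z_j,-t)$ for the $j$th pair of outputs. At $t=1$, condition (3) reads

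$$1-\|\mathbf z-\mathbf a\|^2\le0\quad\text{for every }\mathbf a\in R.$$

For integer vectors this says that $\mathbf z\notin R$. (The linearization is the paraboloid lifting of [6].) With the outputs $(z_j,\zeta_j)$, the new block represents the complement of $R$. It uses $\mathcal G$ once and adds $O(m(k+1))$ nodes.

*The chains.* Write $\forall$ as $\neg\exists\neg$ and process the quantifiers from the inside. The result is a generator without outputs that has a solution at $t=1$ iff $\Phi$ is true.

For (a), apply Lemma 4.7 with $\ell_0=e-s$, where $e$ and $s$ are new variables, and fix $e=1$. The owned variables vanish, and $s$ ranges over $[1,\infty)$ if $\Phi$ is true and over $[0,\infty)$ otherwise. Capping with $s$ selects the endpoint. For (b), use $\ell_0=e$ and add no further cap.

Substituting $e=1$ in (2) leaves positive definite quadratic parts. Every target used has coefficients of magnitude at most 4, so the expanded costs have coefficients of magnitude $O(n)$. ∎

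The last lemma adapts the bounded-quantifier argument of Ferrante and Rackoff [7].

**Lemma 4.11.** *A first-order sentence over $(\mathbb R,+,<,0,1)$ can be converted in polynomial time into a bounded sentence with the same truth value.*

*Proof.* Write the sentence as $Q_1x_1\cdots Q_mx_m\,\theta$, where $\theta$ is a Boolean combination of linear inequalities with integer coefficients of magnitude at most $B$.

Eliminating one quantifier from a $B$-simple set gives a $2B^2$-simple set. Indeed, the signs of the forms not involving the quantified variable, and the order of the roots of the others, are determined by forms with coefficients of magnitude at most $2B^2$. Hence each subformula $Q_{i+1}x_{i+1}\cdots Q_mx_m\,\theta$ defines a $\bar B$-simple set, where $\bar B=(2B)^{2^m}$.

Suppose that $x_1,\dots,x_{i-1}$ are fractions with numerators and denominators of magnitude at most $W$. Clearing denominators shows that the set of $x_i$ satisfying this subformula is $m\bar BW^m$-simple, as is its complement. By Lemma 4.1, each of the two sets, if nonempty, contains a fraction with numerator and denominator of magnitude at most $(2m\bar BW^m)^2$.

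Let $k_0$ be least with $2^{2^{k_0}}\ge2m\bar B$, and put $k_i=k_0+i(m+2)$. These numbers are polynomially bounded. For $W=M_{k_{i-1}}+1$,

$$(2m\bar BW^m)^2\le M_{k_{i-1}}^{4m+2}\le M_{k_i}.$$

By induction, the truth value is unchanged when each $x_i$ is restricted to the fractions $(u_i-v_i)/(w_i+1)$ with $u_i,v_i,w_i\in\{0,\dots,M_{k_i}\}$. Clear denominators in $\theta$ and move negative terms to the other side. The atoms become comparisons of terms in $+$ and $\times$. ∎

## 5 QPN Equilibrium Computation

Two results from logic are used in this section.

- **Berman [5].** Truth of first-order sentences over $(\mathbb R,+,<,0,1)$ is $\mathrm{AEXP}_{\mathrm{pol}}$-hard. Berman proves completeness for time $2^{O(L)}$ with $L$ alternations, and padding gives the stated form.
- **Bennett and Wrathall [4, 25]; see [9, Ch. V.2].** Suppose that a relation on nonnegative integers, written in binary, is decidable in linear time with a constant number of alternations. Then it is defined by a formula in $0,1,+,\times,\le$ whose quantifiers are all bounded by terms.

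The upper bounds come from the following alternating procedure.

**Algorithm 1: CHECK$(i,\mathbf x)$.** The input is a node $i$ and a point $\mathbf x=\mathbf p/q$, where $q\ge1$ and the entries of $\mathbf p$ are integers of magnitude at most $W$. Put $B'=(n+1)B_hW$.

1. If $\mathbf x\notin C^i$, reject.
2. If $i$ has no children, decide (1) by linear programming and stop.
3. Otherwise, branch universally over the following options.
   - Choose a child $j$ and run CHECK$(j,\mathbf x)$.
   - Choose an integer vector $\mathbf d\in V^i$ with $\|\mathbf d\|_\infty\le((n+1)B')^{n+1}$. Accept if $\langle\nabla f^i(\mathbf x),\mathbf d\rangle\ge0$. Otherwise, set $\mathbf x'=\mathbf x+\mathbf d/(2qnB_h\|\mathbf d\|_\infty)$, and accept if $\mathbf x'\notin C^i$. Failing that, choose a child $j$ existentially and run the negation of CHECK$(j,\mathbf x')$.

**Lemma 5.1.** *Algorithm 1 decides whether $\mathbf x\in S^i$ in alternating time $(2n)^{O(h)}\mathrm{poly}(L)$. For a node of height $g\ge2$, it needs at most $g-1$ alternating phases, the first being universal.*

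*Proof.* The first option checks that $\mathbf x\in U^i$. For such a point, the directions violating (1) form a $B'$-simple cone. If this cone is nonempty, Lemma 4.1 provides an integer direction within the stated bound.

An integer form that is nonzero at $\mathbf x$ has magnitude at least $1/q$ there. If its coefficients are bounded by $B_h$, it changes by at most $1/(2q)$ between $\mathbf x$ and $\mathbf x'$. Hence $\mathbf d\in T^i(\mathbf x)$ iff $\mathbf x'\in U^i$, and correctness follows from Lemma 4.2.

Each recursive call multiplies the bit length of the point by $O(n)$ and adds $O(n\log(2nB_h))$. The recursion has depth at most $h$, which gives the time bound. Calls to childless nodes are deterministic, and the choice among such nodes can be made deterministically. Each further level adds one phase. ∎

**Theorem 5.2.** *VERIFY and EXIST are $\mathrm{AEXP}_{\mathrm{pol}}$-complete for acyclic QPNs. Both remain hard for scalar chains with $n$ nodes and coefficients of magnitude $O(n)$. VERIFY remains hard when the candidate is $\mathbf 0$ and the chain is promised to have exactly one equilibrium, equal to $\mathbf 0$ or $\mathbf e_1$.*

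*Proof.* Lemma 5.1 gives membership for VERIFY. For EXIST, the set $S^*$ is $B_h$-simple, so a point of the size given by Lemma 4.1 can be guessed and then checked. Hardness follows from Berman's theorem, Lemmas 4.11 and 4.10, and closure of the class under complement. ∎

Under the promise, finding a point at distance less than $1/2$ from the equilibrium also decides the problem, and so is equally hard.

The next theorem gives a lower bound in terms of the number of nodes. Chains are encoded by listing their coefficients in binary fields of a common width $O(\log n)$. The diagonal argument is that of Stockmeyer and Meyer [20] and Kannan [11].

**Theorem 5.3.** *There is a constant $c>0$ such that the following holds for all large $n$. Consider the $n$-node scalar chains of Theorem 5.2 that satisfy the promise. A nondeterministic circuit that accepts, among these, exactly the chains for which $\mathbf 0$ is an equilibrium has at least $2^{cn}$ gates. The same is true for the opposite answer.*

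*Proof.* There are $2^{O(\ell2^{\ell/2})}$ nondeterministic circuits with $\ell$ inputs and at most $2^{\ell/2}$ gates. For large $\ell$, some function $g_\ell:\{0,1\}^\ell\to\{0,1\}$ is therefore such that neither it nor its negation is computed by one of them. Take the function with the lexicographically first truth table.

This definition uses a constant number of quantifiers over truth tables, circuits, inputs and guesses. So $g_\ell$ can be evaluated in time $2^{K\ell}$ with a constant number of alternations, for some fixed integer $K$.

Identify an $\ell$-bit string with the integer $u$ obtained by prefixing a 1. The relation

$$g_\ell(u)=1\ \text{ and }\ Y\text{ has at least }2^{K\ell}\text{ binary digits}$$

is decidable in linear time with a constant number of alternations. It is therefore defined by one fixed formula $\theta(u,Y)$ with bounded quantifiers. Since $M_{K\ell}\ge2^{2^{K\ell}}$,

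$$g_\ell(u)=1\iff(\exists z\le M_{K\ell})(\exists Y\le M_{K\ell})\ \big(z=u\wedge\theta(z,Y)\big).$$

All quantified variables and terms of $\theta$ are bounded by a fixed polynomial in $M_{K\ell}$, and hence by $M_{K\ell+O(1)}$. The right side thus becomes a bounded sentence with $m=O(1)$, $k=O(\ell)$ and $|\varphi|=O(\ell)$. Lemma 4.10(a) converts it into a chain with at most $C\ell$ nodes, for a constant $C$. The origin is an equilibrium of this chain iff $g_\ell(u)=0$.

Given $n$, take $\ell=\lfloor n/C\rfloor$. Pad the chain to $n$ nodes by stacking it on ramps with zero targets. The map from $u$ to the encoded chain has circuits of size $\mathrm{poly}(n)$. If $c<1/(2C)$, a circuit with fewer than $2^{cn}$ gates for either answer would contradict the choice of $g_\ell$ for large $n$. ∎

A certificate that can be checked in $T$ steps gives a nondeterministic circuit of size polynomial in $T$ and $n$. Consequently, any necessary and sufficient optimality conditions for these chains take $2^{\Omega(n)}$ bit operations to check in the worst case, even when the multipliers or other auxiliary data are supplied. In particular, VERIFY is in neither NP nor coNP.

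The last theorem shows what happens when curvature or depth is removed.

**Theorem 5.4.** *For each fixed $h\ge2$, on QPNs of depth at most $h$, VERIFY is $\Pi^p_{h-1}$-complete and EXIST is $\Sigma^p_h$-complete. On QPNs of arbitrary depth with linear costs, both problems are PSPACE-complete. All of the hardness statements hold for chains with linear costs, where nodes may own several variables and have general polyhedral constraints.*

*Proof. Membership.* For fixed depth, apply Lemmas 5.1 and 4.1.

For linear costs, consider only the forms that occur in the constraints, and name their cells by sign vectors. The gradient in (1) is now constant. The argument of Lemma 4.2 therefore shows that every $U^i$ and $S^i$ is a union of these cells.

A nonempty cell $\sigma\subset U^i$ lies in $S^i$ iff no cell $\sigma'\subset U^i$ is entered from it along a direction $\mathbf d\in V^i$ with $\langle\nabla f^i,\mathbf d\rangle<0$. For given $\sigma$ and $\sigma'$, such a direction exists iff two conditions hold:

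- $\sigma'$ agrees with $\sigma$ wherever $\sigma$ is nonzero;
- the linear system that prescribes the remaining signs for the linear parts at $\mathbf d$, together with $\mathbf d\in V^i$ and $\langle\nabla f^i,\mathbf d\rangle<0$, is feasible.

Recursive enumeration of sign vectors thus decides both problems in polynomial space.

*Hardness.* Let $\psi$ be a formula in conjunctive normal form, with groups of Boolean variables $\mathbf y^0,\dots,\mathbf y^k$, where $k\ge1$. Define

$$P_{k+1}:=\psi,\qquad P_i:=\neg\exists\mathbf y^i\,P_{i+1}\quad(1\le i\le k).$$

Deciding $P_1$ with $\mathbf y^0$ empty is $\Pi^p_k$-complete, and deciding $\exists\mathbf y^0P_1$ is $\Sigma^p_{k+1}$-complete [19, 24]. Both are PSPACE-complete when $k$ is unbounded.

For each Boolean variable $v$, introduce real variables $p_v$ and $q_v$ for its two literals, and a variable $m_v$. Put $t_0=1$, and form the following chain of depth $k+1$.

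- Node $k+1$ owns all $m_v$. It maximizes their sum subject to $m_v\le p_v$ and $m_v\le q_v$, as in [2].
- Node $i\le k$ owns $t_i$ and the literals of $\mathbf y^i$, and has cost $-t_i$. It requires $0\le t_i\le t_{i-1}$, and $p_v,q_v\ge0$ with $p_v+q_v=t_i$ for $v\in\mathbf y^i$. If $i<k$, it also requires $t_{i+1}=0$.
- Node $k$ further requires that every $m_v$ is zero, and that the literals of each clause sum to at least $t_k$.
- Node 1 further requires $t_1<1$. It also owns the literals of $\mathbf y^0$, subject to $p_v,q_v\ge0$ and $p_v+q_v=1$.

The condition $m_v=0$ forces one literal of $v$ to vanish. A group with $t_j>0$ thus encodes a truth assignment, in which a literal is true when it is positive. The literals of $\mathbf y^0$ take values in $\{0,1\}$, so they are locally constant for node 1.

Fix $i\le k$. Suppose that $1=t_0\ge\dots\ge t_{i-1}\ge0$, and that $\{p_v,q_v\}=\{0,t_j\}$ for all $v\in\mathbf y^j$ with $j<i$. The claim is that the point at which all remaining variables vanish lies in $S^i$ iff $t_{i-1}=0$ or $P_i$ holds.

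The proof is by downward induction on $i$. The point is feasible for node $i$: directly if $i=k$, and by the claim for $i+1$ otherwise. If $t_{i-1}=0$, then $t_i=0$ is forced, and the point is optimal. If $t_{i-1}>0$, consider an assignment of $\mathbf y^i$ at a small scale $t_i>0$. It is feasible iff it satisfies $P_{i+1}$. For $i=k$ this follows from the clause constraints, and for $i<k$ from the induction hypothesis. Such points approach the given point and have lower cost. This proves the claim.

With $\mathbf y^0$ empty, the origin is therefore an equilibrium iff $P_1$ holds. No equilibrium has $0<t_1<1$, since $t_1$ can then be increased with the same assignment. Hence an equilibrium exists iff $\exists\mathbf y^0P_1$ holds. Taking $k=h-1$ gives the fixed-depth statements. ∎

## 6 Examples

Two explicit networks show the geometry behind the lower bounds. Both are scalar chains built from the generator $\mathcal G_k$ of Lemma 4.9, and both have $n=O(k+1)$ nodes.

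### 6.1 Many Isolated Equilibria

**Example 6.1.**

| Item | Description |
|---|---|
| Network | $\mathcal G_k$, with $t=1$ substituted in the costs |
| Feasible sets | $x_i\ge0$ |
| Equilibria | A finite set on which $y_1$ takes the values $0,1,\dots,M_k$ |

A common way to solve a multilevel problem is to replace it by a single system with multipliers, complementarity conditions or binary variables. For this example, every exact replacement of that kind is exponentially large. The argument counts connected components, as in [3].

**Corollary 6.2.** *Suppose that the equilibrium set of Example 6.1 is a coordinate projection of the real solution set of a system with at most $m$ variables and at most $m$ constraints. Suppose that each constraint is an equation, or a weak or strict inequality, of degree at most two with arbitrary real coefficients. Then $m\ge2^k/5=2^{\Omega(n)}$.*

*Proof.* Replace $p\ge0$ by $p=z^2$, and replace $p>0$ by $p=z^2$ and $zw=1$, using new variables each time. This gives a real variety defined by equations of degree at most two in at most $3m$ variables. By Milnor's bound [14], it has at most $2\cdot3^{3m-1}<2^{5m}$ connected components.

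The equilibrium set is finite, so each component projects to a single point. There are more than $2^{2^k}$ equilibria, and the bound follows. ∎

### 6.2 Many Pieces at a Unique Equilibrium

**Example 6.3.**

| Item | Description |
|---|---|
| Network | $\mathcal G_k$, capped with $t$ |
| Feasible sets | $x_i\ge0$ |
| Cost of node 1 | $\lVert\mathbf x\rVert^2$ |
| Equilibria | $\{\mathbf 0\}$ |

The solution graph $S^2$ is a union of more than $2^{2^k}$ rays from the origin, all pointing into the halfspace $t>0$. The top cost increases along each ray, so the origin is the only equilibrium.

A convex subset of $S^2$ lies within one ray. Every description of $S^2$ near the origin as a union of polyhedra therefore has more than $2^{2^k}$ pieces. A method that lists local pieces, such as the one in [13], can thus meet doubly exponentially many of them at the equilibrium itself. No choice of the path of iterates avoids this.

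## 7 Conclusion

The complexity of checking an equilibrium, and of deciding whether one exists, was determined for acyclic Quadratic Program Networks. Local optimality does not make these problems tractable. With quadratic costs and unbounded depth they require exponential time, and no short optimality certificates exist in general, even for chains of strongly convex one-variable programs.

The lower bounds have limitations. The constructed chains are highly degenerate, and their subnetworks have solutions with exponentially many digits. They also rely on solution graphs that are not closed, and on subnetworks that have no solution for some inputs. Nothing has been proved here about approximate optimality, randomly perturbed data, or variants of Definition 3.2 that take the closure of each solution graph. The results show that an efficient general method must either change the solution concept or assume additional structure.

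## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. 195, 783–792 (2022)
2. Audet, C., Hansen, P., Jaumard, B., Savard, G.: Links between linear bilevel and mixed 0-1 programming problems. J. Optim. Theory Appl. 93, 273–300 (1997)
3. Ben-Or, M.: Lower bounds for algebraic computation trees. Proc. 15th STOC, 80–86 (1983)
4. Bennett, J.H.: On Spectra. Ph.D. thesis, Princeton University (1962)
5. Berman, L.: The complexity of logical theories. Theor. Comput. Sci. 11, 71–77 (1980)
6. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. 1, 25–44 (1986)
7. Ferrante, J., Rackoff, C.: A decision procedure for the first order theory of real addition with order. SIAM J. Comput. 4, 69–76 (1975)
8. Fischer, M.J., Rabin, M.O.: Super-exponential complexity of Presburger arithmetic. SIAM–AMS Proc. 7, 27–41 (1974)
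9. Hájek, P., Pudlák, P.: Metamathematics of First-Order Arithmetic. Springer (1993)
10. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. 32, 146–164 (1985)
11. Kannan, R.: Circuit-size lower bounds and non-reducibility to sparse sets. Inf. Control 55, 40–56 (1982)
12. Khan, H., Lee, D.H., Li, J., Qiu, T., Ellis, C., Milzman, J., Suttle, W., Fridovich-Keil, D.: Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568 (2026)
13. Laine, F.: Mathematical program networks. arXiv:2404.03767 (2024)
14. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. 15, 275–280 (1964)
15. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. 39, 117–129 (1987)
16. Prokopyev, O.A., Ralphs, T.K.: On the complexity of finding locally optimal solutions in bilevel linear optimization. Oper. Res., doi:10.1287/opre.2024.1411
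17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
18. S K, J., Gupta, K., Topcu, U., Fridovich-Keil, D.: Interleaved information structures in dynamic games: a general framework with application to the linear-quadratic case. arXiv:2603.18407 (2026)
19. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. 3, 1–22 (1976)
20. Stockmeyer, L., Meyer, A.R.: Cosmological lower bound on the circuit complexity of a small problem in logic. J. ACM 49, 753–784 (2002)
21. Sugishita, N., Carvalho, M.: Decision problems in multilevel linear programming. arXiv:2605.04929 (2026)
22. Sugishita, N., Carvalho, M.: Price of coupling in multilevel linear programming. arXiv:2605.25100 (2026)
23. Vicente, L., Savard, G., Júdice, J.: Descent approaches for quadratic bilevel programming. J. Optim. Theory Appl. 81, 379–399 (1994)
24. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. 3, 23–33 (1976)
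25. Wrathall, C.: Rudimentary predicates and relative computation. SIAM J. Comput. 7, 194–209 (1978)
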